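\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\st}{\overset{st}{\longrightarrow}}
\setlist[enumerate]{label={(\alph*)}}
\allowdisplaybreaks

\begin{document}

\title{Central limit theorems for locally stationary processes in continuous-time under arbitrary observation schemes}
\author{Claude}
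\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a stable functional central limit theorem for localized averages of continuous-time processes with a locally stationary approximation. Observation times and weights are arbitrary, apart from a negligibility condition. Under a dependence assumption weaker than that of Stelzer and Str\"oh, we find necessary and sufficient conditions for the limit theorem to hold for a given scheme, for all schemes, and for all dense schemes. This settles the case of general kernels, covers irregular and high-frequency data, and shows that ergodicity alone may lead to a mixed normal limit. We also determine the exact range of bandwidths, for every order of smoothness, when dependence is controlled for each stationary approximation separately. The results are applied to time-varying L\'evy-driven state space models.
\end{abstract}

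\section{Introduction}\label{sec1}

One reason for modeling in continuous time is that the same model applies to data taken at any set of times. If the dynamics change slowly, a natural framework is local stationarity, which is due to Dahlhaus \cite{D97} and was given a general non-linear form in \cite{DRW}. Stelzer and Str\"oh \cite{SS} carried this form over to continuous time by comparing a process $Y_N(t)$, for $t$ near $u$, with a stationary process $\tilde Y_u(Nt)$. Their main result \cite[Theorem 3.7]{SS} asserts the asymptotic normality of
\[
\sqrt{\delta_N/b_N}\,\sum_{j}K(j\delta_N/b_N)\,Y_N(u+j\delta_N)
\]
when $\tilde Y_u$ is centered, ergodic and $\theta$-weakly dependent with
\begin{equation}\label{DD}
E|\tilde Y_u(0)|^{2+\varepsilon}<\infty\quad\text{and}\quad\sum_{h\ge1}h^{1/\varepsilon}\theta(h)<\infty\quad\text{for some }\varepsilon>0.\tag{DD}
\end{equation}
The kernel $K$ has to be rectangular, and other kernels are left open in \cite[Remark 3.10]{SS}. The grid has to be equidistant, with $N\delta_N$ constant or tending to infinity. The bandwidth has to satisfy $(b_N/\delta_N)b_N^2\to0$. The estimation theory in \cite{S21} inherits all three restrictions.

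On the regular grid of discrete time, general kernels are treated in \cite[Theorem 2.10]{DRW} and, in functional form, in \cite{He26}. There all approximations are functions of one i.i.d.\ sequence. For stationary sequences, Hannan \cite{H79} handles regression weights using weak mixing. Peligrad and Utev allow arbitrary negligible weights for pairwise mixing martingale differences and for mixing or associated sequences \cite{PU97}, and they obtain mixed normal limits for the slowly changing weights of linear processes \cite{PU06}. Sufficient conditions for non-stationary arrays are given in \cite{MPU,N13}, and the conditional central limit theorem for arrays with stationary rows is characterized in \cite{DM02}. To our knowledge, it has not been determined which processes obey the central limit theorem under every way of observing them, nor how large the bandwidth may be without a joint dependence assumption.

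We answer both questions, under a projective condition that follows from \eqref{DD}. The sum above is replaced by an integral against an arbitrary signed measure, and the results are as follows.
\begin{enumerate}[label={(\roman*)}]
\item For any given scheme, the stable functional central limit theorem holds if and only if a Bartlett variance estimator converges (Theorem \ref{thm1}). No ergodicity is assumed.
\item The limit is normal for all schemes if and only if the products $\tilde Y_u(t)\tilde Y_u(t+h)$ of the centered process converge weakly in $L^1$ to their means. It is normal for all dense schemes if and only if these products have no hidden periodic or invariant component. For dense schemes, studentization gives a normal limit even without this property (Theorem \ref{thm2}).
\item On equidistant grids every Riemann integrable kernel is allowed, and so is the high-frequency regime $N\delta_N\to0$ (Corollary \ref{cor}). For $N\delta_N=\delta$, the normal limit stated in \cite[Theorem 3.7(a)]{SS} is correct for all but countably many $\delta$. It can fail for the others (Proposition \ref{ex}), and we identify the true limit.
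\item Let $n_N$ be the effective sample size. If $v\mapsto\tilde Y_v$ is smooth of order $\beta\ge1$ and each $\tilde Y_v$ is weakly dependent on its own, uniformly in $v$, then $n_Nb_N^{2\beta}\to0$ suffices. This condition cannot be relaxed for any $\beta$ (Theorem \ref{sharp}).
\end{enumerate}

Several ideas in the proofs are classical. We use Gordin's martingale approximation \cite{G69}, with remainder estimates in the spirit of \cite{DD03,PU06}, and the uniform integrability argument of \cite{M75}. For martingales, necessity in (i) goes back to \cite{GH79}. The ergodic arguments are modeled on the theorems of Blum and Hanson \cite{BH60} and Jones \cite{J71}, and the first converse in (ii) on the subsequence principle \cite{A77}.

Section \ref{sec2} sets up the framework, and Section \ref{sec3} contains the limit theorems with their proofs. Section \ref{sec4} is devoted to counterexamples. In Section \ref{sec5} we turn to L\'evy-driven models.

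\subsection{Notation}

All processes are real-valued, jointly measurable and defined on a complete probability space $(\Omega,\F,P)$. Sub-$\sigma$-algebras contain the null sets. We write $\norm{\cdot}_p$ for the $L^p$-norm, and integrals of processes are Bochner integrals in $L^2$. Constants $C$ may change from line to line, and $0/0=0$. The standard normal variable $Z$ and the Brownian motion $W$ live on an extension of $\Omega$ and are independent of $\F$. Stable convergence $R_N\st R$ means that $E[g(R_N)\one_\Gamma]\to E[g(R)\one_\Gamma]$ for all $\Gamma\in\F$ and all bounded continuous $g$.

\section{Locally stationary approximations, observations and dependence}\label{sec2}

\subsection{Locally stationary approximations and observation schemes}

We use \cite[Definition 2.1]{SS} without its ergodicity requirement.

\begin{Definition}
A family $(\tilde Y_v)_{v>0}$ of strictly stationary processes, bounded in $L^p$, is a locally stationary approximation of $(Y_N)_{N\in\N}$ for $p$ if, for all $v,v'>0$, $t\in\R$ and $N\in\N$,
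\begin{equation}\label{LS}
\norm{\tilde Y_v(t)-\tilde Y_{v'}(t)}_p\le C|v-v'|\quad\text{and}\quad\norm{Y_N(v)-\tilde Y_v(Nv)}_p\le C/N.\tag{LS}
\end{equation}
\end{Definition}

We always assume \eqref{LS} for $p=2$ and fix $u>0$. Put
\[
m(v)=E\tilde Y_v(0),\qquad X_v=\tilde Y_v-m(v),\qquad X=X_u,\qquad c(h)=E[X(0)X(h)].
\]
Each $X_v$ is continuous in $L^2$, because $\norm{X_v(h)-X_v(0)}_2^2=E\int_0^1(X_v(t+h)-X_v(t))^2dt\to0$ as $h\to0$.

\begin{Assumption}\label{O}
Let $b_N\to0$ and $Nb_N\to\infty$. The observation scheme is a sequence of finite signed measures $\mu_N$ on $[u-b_N,u+b_N]$. With $J_k=((k-1)/N,k/N]$ and $w_k=w_{N,k}=|\mu_N|(J_k)$, we require
\begin{equation}\label{neg}
\sum_{k\in\Z}w_k^2\le1\quad\text{and}\quad\max_kw_k\to0.
\end{equation}
\end{Assumption}

The first condition is a normalization, and the second says that no single cell dominates. Discrete observations correspond to atoms of $\mu_N$, and a continuous record to a density. We call $n_N=(\sum_kw_k)^2\le2Nb_N+2$ the \emph{effective sample size}. The scheme is \emph{dense} if
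\[
\lim_{A\to\infty}\limsup_{N\to\infty}\sum_kw_k^2\,\one\{w_k^2>A/(Nb_N)\}=0.
\]
It is \emph{separated} if $\mu_N$ has finite support and $N$ times the smallest distance between its atoms tends to infinity.

\subsection{Dependence measures}

\begin{Definition}
Let $X$ be adapted to a filtration $(\F_a)_{a\in\R}$. For $h\in\R$ put
\[
\psi(h)=\sup\big\{\norm{X(s)E[X(t)|\F_a]}_1:\ s,a\in\R,\ t\ge a+h\big\}.
\]
The coefficient $\psi_v$ of $X_v$ is defined in the same way, with a filtration that may depend on $v$.
\end{Definition}

The function $\psi$ is non-increasing and bounded by $c(0)$, and $|c(h)|\le\psi(|h|)$. We call it summable if $\sum_{h\ge0}\psi(h)<\infty$. Our dependence condition involves only the lags that are observed:
\begin{equation}\label{D}
\rho(L):=\limsup_{N\to\infty}\rho_N(L)\underset{L\to\infty}{\longrightarrow}0,\qquad\text{where }\rho_N(L)=\sum_{j,k}w_jw_k\,\psi(|j-k|+L-1).\tag{D}
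\end{equation}

Let $\F^X_a=\sigma(X(s):s\le a)$. By duality, the coefficient $\theta(h)$ of \cite[Definition 2.4]{SS} is the supremum of $\norm{E[g(X(t))|\F_a^X]-Eg(X(t))}_1$ over $t\ge a+h$ and bounded $1$-Lipschitz functions $g$. The process is $\theta$-weakly dependent if $\theta(h)\to0$. Part (a) below is a variant of the covariance inequality in \cite{DD03}.

\begin{Lemma}\label{dep}
\begin{enumerate}
\item For the filtration $(\F^X_a)$ and all $A,h>0$,
\[
\psi(h)\le A\theta(h)+E[X(0)^2\one\{|X(0)|>A\}].
\]
In particular, \eqref{DD} implies that $\psi$ is summable.
\item If $\psi$ is summable, then \eqref{D} holds for every scheme.
\item \eqref{D} implies $\sup_N\rho_N(0)<\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $R=E[X(t)|\F^X_a]$ with $t\ge a+h$. Then $\norm R_1\le\theta(h)$ and $|R|\le A+E[(|X(t)|-A)_+|\F^X_a]$. From $|X(s)R|\le A|R|+(|X(s)|-A)_+|R|$ and the Cauchy--Schwarz inequality we get
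\[
\norm{X(s)R}_1\le A\theta(h)+AE(|X(0)|-A)_++E(|X(0)|-A)_+^2,
\]
which gives the bound. Taking $A=h^{1/\varepsilon}$ yields $\sum_{h\ge1}\psi(h)\le\sum_{h\ge1}h^{1/\varepsilon}\theta(h)+E|X(0)|^{2+\varepsilon}$.

(b), (c) We have $\sum_jw_jw_{j+d}\le1$ for every $d$. Hence $\rho_N(L)\le2\sum_{h\ge L-1}\psi(h)$ and
\[
\rho_N(0)-\rho_N(L)\le2\sum_{d\ge0}\big(\psi(d-1)-\psi(d+L-1)\big)\le2Lc(0).\qedhere
\]
\end{proof}

\subsection{Ergodic properties of second order}\label{sec2-3}

Let $U_t$ be the shift on $\sigma(X)$-measurable variables, so that $U_tX(s)=X(s+t)$. It is a strongly continuous unitary group on the separable space $L^2(\sigma(X))$. An eigenfunction with frequency $\omega\in\R$ is a non-zero complex $\chi$ in this space with $U_t\chi=e^{i\omega t}\chi$ for all $t$. The eigenfunctions generate the Kronecker $\sigma$-algebra $\K$.

We recall some standard facts. Since $|\chi|$ is invariant, $\K$ is generated by the bounded eigenfunctions, whose span is an algebra closed under conjugation. They therefore span a dense subspace of $L^2(\K)$ and separate the points of $L^1(\K)$. Elements of $L^2(\K)$ have relatively compact orbits, and elements of its orthogonal complement have spectral measures without atoms. If $\mathcal I_\delta$ denotes the $\sigma$-algebra of $U_\delta$-invariant events, then $L^2(\mathcal I_\delta)$ is spanned by the eigenfunctions with $\omega\delta\in2\pi\Z$. Finally,
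\begin{equation}\label{tail}
\K\subset\F_a^X\subset\F_a\quad\text{for all }a\in\R.
\end{equation}
Indeed, applying $U_t$ shows that the distance of an eigenfunction from $L^2(\F_a^X)$ does not depend on $a$, and this distance tends to zero as $a\to\infty$.

\begin{Definition}
We consider two properties of $X$.
\begin{enumerate}[label={(E\arabic*)}]
\item $E[X(t)X(t+h)\one_\Gamma]\to c(h)P(\Gamma)$ as $t\to\infty$, for all $h\ge0$ and $\Gamma\in\F$.
\item $E[X(0)X(h)|\K]=c(h)$ for all $h\ge0$.
\end{enumerate}
\end{Definition}

Mixing in the sense of ergodic theory implies (E1), and weak mixing implies (E2). By uniform integrability and conditioning on $\sigma(X)$, it suffices to check (E1) for $\Gamma\in\bigcup_a\F^X_a$. Since $x\mapsto x^2\wedge A$ is Lipschitz, $\theta$-weak dependence gives (E1) for $h=0$.

\subsection{Conditions on the bandwidth}

Let
\[
\mathcal E_r(h)=\sup_{t\in\R}\ \inf_p\sup_{|v-u|\le h}\norm{X_v(t)-p(v)}_2,
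\]
where $p$ runs through the polynomials of degree at most $r$ with coefficients in $L^2$.

\begin{Assumption}\label{B}
One of the following holds, where $\mathcal U$ is some neighborhood of $u$.
\begin{enumerate}[label={(B\arabic*)}]
\item $n_Nb_N^2\to0$.
\item $\sup_{v\in\mathcal U}\sum_{h\ge0}\psi_v(h)<\infty$, and there is $r\in\N$ such that $\sqrt{n_N}\,\mathcal E_r(Ab_N)\to0$ for all $A\ge1$.
\item All $X_v$, $v\in\mathcal U$, are adapted to one filtration $(\F_a)$, and the following function is summable:
\[
\psi^*(h)=\sup\big\{\norm{X_v(s)E[X_{v'}(t)|\F_a]}_1:\ v,v'\in\mathcal U,\ s,a\in\R,\ t\ge a+h\big\}.
\]
\end{enumerate}
\end{Assumption}

(B1) is the condition of \cite{SS}. (B3) plays the role of the joint assumptions in \cite{DRW,He26} and does not restrict $b_N$. (B2) requires nothing about the joint dependence of different $X_v$, or about the dependence of derivative processes.

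Call the approximation \emph{$\beta$-smooth}, for $\beta\ge1$, if $v\mapsto\tilde Y_v(t)$ has $\lceil\beta\rceil-1$ derivatives in $L^2$ and the last one is H\"older continuous of order $\beta+1-\lceil\beta\rceil$, uniformly in $t$. By Taylor's formula, the second part of (B2) then follows from
\begin{equation}\label{beta}
n_Nb_N^{2\beta}\to0.
\end{equation}
If there are $r$ derivatives and the last one is continuous at $u$ uniformly in $t$, then $\mathcal E_r(h)=o(h^r)$, so $n_Nb_N^{2r}=O(1)$ is enough. For $r=2$ and $n_N\asymp Nb_N$ this admits the usual optimal order $b_N\asymp N^{-1/5}$, whereas (B1) requires $b_N=o(N^{-1/3})$.

\section{Asymptotic results}\label{sec3}

\subsection{Central limit type results}

For $x\in[0,1]$ let $I_N(x)=\{k\in\Z:\sum_{j\le k}w_j^2\le x\}$, and define
\[
y_k=\int_{J_k}(Y_N(\tau)-m(\tau))\,\mu_N(d\tau),\qquad S_N(x)=\sum_{k\in I_N(x)}y_k,\qquad\sigma_N^2(x)=E[S_N(x)^2].
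\]
Thus $S_N(1)=\int(Y_N-m)\,d\mu_N$ is the statistic of interest. For a finitely supported sequence $z$ and $H\in\N$, write $z^x=z\one_{I_N(x)}$ and
\[
Q_H(z)=\frac1H\sum_{a\in\Z}(z_{a+1}+\dots+z_{a+H})^2=\sum_{j,k}\Big(1-\frac{|j-k|}H\Big)_+z_jz_k .
\]
Fix any integers $H_N\to\infty$ with $\max_a\sum_{k=a+1}^{a+H_N}w_k^2\to0$. They exist by \eqref{neg}. The Bartlett estimator is $\hat V_N(x)=Q_{H_N}(y^x)$.

\begin{Theorem}\label{thm1}
Let Assumptions \ref{O} and \ref{B} and condition \eqref{D} hold. For a continuous non-decreasing process $(V(x))_{x\in[0,1]}$ on $\Omega$ with $V(0)=0$, the following are equivalent.
\begin{enumerate}
\item $S_N\st W\circ V$ in the Skorokhod space $D[0,1]$.
\item $\hat V_N(x)\to V(x)$ in probability for every $x\in[0,1]$.
\end{enumerate}
Moreover, if $\hat V_N(1)\to\eta$ in probability, then $S_N(1)\st\sqrt\eta\,Z$.
\end{Theorem}

The next theorem describes the behavior of $\hat V_N$.

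\begin{Theorem}\label{thm2}
In (a) and (b), let the assumptions of Theorem \ref{thm1} hold.
\begin{enumerate}
\item Suppose that (E1) holds, or that the scheme is dense and (E2) holds, or that the scheme is separated and $X$ is $\theta$-weakly dependent. Then $\norm{\hat V_N(x)-\sigma_N^2(x)}_1\to0$ for all $x$. If $\liminf_N\sigma_N(1)>0$, then
\[
S_N(1)/\sigma_N(1)\st Z\qquad\text{and}\qquad S_N(1)/\hat V_N(1)^{1/2}\st Z.
\]
\item Suppose only that the scheme is dense. Then, for all $x$, the sequence $(\hat V_N(x))_N$ is relatively compact in $L^1$ and $\norm{\hat V_N(x)-E[S_N(x)^2|\K]}_1\to0$. If $1/\hat V_N(1)$ is bounded in probability, then $S_N(1)/\hat V_N(1)^{1/2}\st Z$.
\item Let $\psi$ be summable. If (E1) fails, there is a scheme of equally weighted observations satisfying Assumption \ref{O} and (B1) for which no subsequence of $S_N(1)$ has a normal or degenerate limit law. If (E2) fails, there is a dense scheme with these properties.
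\end{enumerate}
\end{Theorem}

We now specialize to equidistant grids. Let $K$ be Riemann integrable and zero outside $[-1,1]$. Put $\Delta_N=N\delta_N$, assume $\ell_N=b_N/\delta_N\to\infty$, and let
\[
T_N=\ell_N^{-1/2}\sum_{j}K(j/\ell_N)\,\big(Y_N(u+j\delta_N)-m(u+j\delta_N)\big).
\]

\begin{Corollary}\label{cor}
Let $\psi$ be summable, $b_N\to0$ and $Nb_N\to\infty$, and let Assumption \ref{B} hold with $n_N=\min(\ell_N,Nb_N)$.
\begin{enumerate}
\item If $\Delta_N=\delta>0$, then $T_N\to\norm K_2\sqrt{\eta_\delta}\,Z$ in distribution, where
\[
\eta_\delta=\sum_{k\in\Z}E[X(0)X(k\delta)|\mathcal I_\delta].
\]
We have $\eta_\delta=\sum_kc(k\delta)$ for all $\delta$ under (E2), and for all but countably many $\delta$ if $X$ is ergodic. Whenever $\eta_\delta$ is constant, the convergence is stable.
\item If $\Delta_N\to\infty$ and $X$ is $\theta$-weakly dependent, then $T_N\st\norm K_2\sqrt{c(0)}\,Z$. Here summability of $\psi$ can be weakened to $\sum_{1\le k\le2\ell_N}\psi(k\Delta_N)\to0$.
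\item If $\Delta_N\to0$ and $X$ is ergodic, then $\sqrt{\Delta_N}\,T_N\st\norm K_2\big(\int_\R c(h)dh\big)^{1/2}Z$.
\end{enumerate}
\end{Corollary}

By Lemma \ref{dep}, the hypotheses of \cite[Theorem 3.7]{SS} imply those of (a) and (b). Under (B1) the centering may be replaced by $m(u)$, since $m$ is Lipschitz. The rectangular kernel $K=\frac12\one_{[-1,1]}$ has $\norm K_2^2=\frac12$, which gives the variances stated there when $\eta_\delta$ is constant. The nesting condition of \cite[Corollary 3.8]{SS} is not needed for stable convergence.

\begin{Remark}
\begin{enumerate}
\item If $\psi$ is summable, $\int c>0$, $\mu_N\ge0$ and $\sum_kw_k^2=1$, then $\liminf_N\sigma_N(1)>0$ for any observation times. Indeed, the spectral density of $X$ dominates a positive multiple of $(1-|\lambda|/\varepsilon)_+$ for some $\varepsilon\le1$. The Fourier transform of this function is non-negative and is bounded away from zero on $[-1,1]$. So the variance of $\int X(N\tau)\mu_N(d\tau)$ is at least a fixed multiple of $\sum_kw_k^2$, and Lemma \ref{freeze} below applies.
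\item Since $Q_H(z)\le H\sum_kz_k^2$, replacing $m$ by an estimator $\hat m$ changes $\hat V_N(x)^{1/2}$ by at most $H_N^{1/2}\sup_{|\tau-u|\le b_N}|\hat m(\tau)-m(\tau)|$.
\end{enumerate}
\end{Remark}

The proofs use two published results. The first follows from \cite[Proposition 1]{DR00}, applied to $z$ and $-z$. For centered square integrable variables $z_1,\dots,z_n$ adapted to a filtration $(\mathcal G_k)$,
\begin{equation}\label{max}
E\max_{k\le n}(z_1+\dots+z_k)^2\le16\sum_{j\le k}\norm{z_jE[z_k|\mathcal G_j]}_1.
\end{equation}
The second is \cite[Theorem 3.2]{HH80}. Let $(d_{N,i},\mathcal G_{N,i})$ be a square integrable martingale difference array with $\mathcal G_{N,i}\subset\mathcal G_{N+1,i}$. If $E\max_id_{N,i}^2\to0$ and $\sum_id_{N,i}^2\to\eta$ in probability, then $\sum_id_{N,i}\st\sqrt\eta\,Z$.

\subsection{Reduction to the stationary approximation}

Let $\nu_N$ be the image of $\mu_N$ under $\tau\mapsto N\tau$, and put
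\begin{equation}\label{xi}
\xi_k=\int_{(k-1,k]}X(t)\,\nu_N(dt),\qquad\tilde S_N(x)=\sum_{k\in I_N(x)}\xi_k,\qquad\tilde V_N(x)=Q_{H_N}(\xi^x).
\end{equation}
Write $E_a=E[\,\cdot\,|\F_a]$. By the definition of $\psi$,
\begin{equation}\label{cov}
\norm{\xi_jE_a\xi_k}_1\le w_jw_k\,\psi(k-1-a).
\end{equation}
Hence $\sum_{j,k}|E\xi_j\xi_k|\le\rho_N(0)\le C$. Let $Q$ be a positive semidefinite quadratic form with coefficients in $[-1,1]$, such as $z\mapsto Q_H(z^x)$. Then $EQ(\xi)\le C$. As $Q^{1/2}$ is a seminorm, every random sequence $z$ satisfies
\begin{equation}\label{quad}
\norm{Q(z)-Q(\xi)}_1\le C\big(EQ(z-\xi)\big)^{1/2}+EQ(z-\xi).
\end{equation}

\begin{Lemma}\label{freeze}
Under the assumptions of Theorem \ref{thm1},
\[
\big\lVert\sup_x|S_N(x)-\tilde S_N(x)|\big\rVert_2\to0\qquad\text{and}\qquad\sup_x\norm{\hat V_N(x)-\tilde V_N(x)}_1\to0.
\]
\end{Lemma}

\begin{proof}
Let $\norm z_*=\norm{\max_k|\sum_{j\le k}z_j|}_2$. We show that $\norm{y-\xi}_*\le\gamma_N\to0$, where $\gamma_N$ depends on $\mu_N$ only through $|\mu_N|$. This is the first claim. The same bound then holds after multiplying the entries of $y-\xi$ by arbitrary signs. Averaging over independent signs attached to the blocks $B$ of a partition of $\Z$ gives $\sum_BE(\sum_{k\in B}(y-\xi)^x_k)^2\le\gamma_N^2$. Since $Q_H$ is an average of $H$ such sums of squares, the second claim follows from \eqref{quad}.

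Put $z_k=\int_{J_k}(X_\tau(N\tau)-X(N\tau))\,\mu_N(d\tau)$. By \eqref{LS}, $\norm{y-\xi-z}_*\le C\sqrt{n_N}/N\to0$. It remains to bound $\norm z_*$.

Under (B1), $\norm z_*\le C\sqrt{n_N}\,b_N\to0$. Under (B3), \eqref{max}, \eqref{LS} and dominated convergence give
\[
\norm z_*^2\le16\sum_{d\ge0}\min\big(Cb_N^2,\,4\psi^*(d-1)\big)\to0.
\]

Under (B2), we interpolate at points spread over a much larger window. Fix $A\ge1$, let $\pi_0,\dots,\pi_r$ be the Lagrange polynomials for the nodes $0,1/r,\dots,1$, and put $v_i=u+iAb_N/r$. For $|\tau-u|\le b_N$ define
\[
\lambda_i(\tau)=\pi_i\Big(\frac{\tau-u}{Ab_N}\Big)-\pi_i(0),\qquad\text{so that }|\lambda_i(\tau)|\le C/A.
\]
Interpolation reproduces polynomials of degree at most $r$, and $\sum_i\pi_i(0)X_{v_i}=X$. Therefore
\[
\Big\lVert X_\tau(t)-X(t)-\sum_{i=0}^r\lambda_i(\tau)X_{v_i}(t)\Big\rVert_2\le C\mathcal E_r(Ab_N)\qquad\text{for all }t.
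\]
The sequence $z^{(i)}_k=\int_{J_k}\lambda_i(\tau)X_{v_i}(N\tau)\mu_N(d\tau)$ involves only one stationary process. Applying \eqref{max} in the filtration of that process gives $\norm{z^{(i)}}_*^2\le CA^{-2}\sum_{h\ge-1}\psi_{v_i}(h)$. For large $N$ we obtain
\[
\norm z_*\le C/A+C\sqrt{n_N}\,\mathcal E_r(Ab_N),
\]
with $C$ independent of $A$. Let $N\to\infty$ and then $A\to\infty$.
\end{proof}

\subsection{Martingale approximation and proof of Theorem \ref{thm1}}\label{sec3-3}

The arguments of this subsection concern only the quantities \eqref{xi}. They apply to any compactly supported finite signed measures $\nu_N$ such that $\min\operatorname{supp}\nu_N\to\infty$ and $w_k=|\nu_N|((k-1,k])$ satisfies \eqref{neg} and \eqref{D}. For an interval $B\subset\Z$ we write $z(B)=\sum_{k\in B}z_k$.

\begin{Lemma}\label{ui}
For each $N$ let $(d_k)$ be a finitely supported martingale difference sequence. Let $\alpha_k\ge0$ be numbers with $\sup_N\alpha(\Z)<\infty$ such that $d_k=0$ if $\alpha_k=0$ and $\{d_k^2/\alpha_k\}_{N,k}$ is uniformly integrable.
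\begin{enumerate}
\item The variables $R_B=\alpha(B)^{-1}\max_id(B\cap(-\infty,i])^2$, for all $N$ and all intervals $B$, are uniformly integrable.
\item There is a non-decreasing function $\varphi$ with $\varphi(0+)=0$ such that, for all $N$ and all families $\mathcal P$ of disjoint intervals,
\[
\Big\lVert\sum_{B\in\mathcal P}\Big(d(B)^2-\sum_{k\in B}d_k^2\Big)\Big\rVert_1\le\varphi\big(\max_{B\in\mathcal P}\alpha(B)\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $d'_k$ be $d_k\one\{d_k^2\le A\alpha_k\}$ minus its conditional mean given the past, and let $d''=d-d'$. Define $R_B'$ and $R_B''$ accordingly, so that $R_B\le2R_B'+2R_B''$. Burkholder's inequality gives $E(R_B')^2\le CA^2$. Doob's inequality shows that $ER_B''\to0$ uniformly as $A\to\infty$. This proves (a).

(b) The terms $\zeta_B=d(B)^2-\sum_{k\in B}d_k^2$, in their natural order, are martingale differences. By (a) and convexity, the variables $\zeta_B/\alpha(B)$ are uniformly integrable. Truncate $\zeta_B$ at $A\alpha(B)$ and center conditionally. This gives
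\[
\Big\lVert\sum_B\zeta_B\Big\rVert_1\le A\big(\alpha(\Z)\max_B\alpha(B)\big)^{1/2}+\varepsilon_A\,\alpha(\Z),
\]
where $\varepsilon_A\to0$ as $A\to\infty$, uniformly in $N$ and $\mathcal P$. Take the infimum over $A$.
\end{proof}

For $L\in\N$ define
\[
d_k=\sum_{l=0}^{L-1}(E_k-E_{k-1})\xi_{k+l},\qquad g_k=\sum_{l=1}^{L-1}(E_k-E_{k+l-L})\xi_{k+l},\qquad r_k=E_{k-L}\xi_k.
\]
The $d_k$ are martingale differences, and telescoping gives
\begin{equation}\label{dec}
\xi_k=d_k+(g_{k-1}-g_k)+r_k.
\end{equation}
Put $M_N^L(x)=\sum_{k\in I_N(x)}d_k$ and $[M_N^L](x)=\sum_{k\in I_N(x)}d_k^2$.

\begin{Lemma}\label{mart}
For fixed $L$, Lemma \ref{ui} applies with $\alpha_k=w_k^2+\dots+w_{k+L-1}^2$, and $E\max_k(d_k^2+g_k^2)\to0$. Furthermore,
\begin{align}
\lim_{L\to\infty}\limsup_{N\to\infty}\big\lVert\sup_x|\tilde S_N(x)-M_N^L(x)|\big\rVert_2&=0,\label{m1}\\
\lim_{L\to\infty}\limsup_{N\to\infty}\sup_x\norm{\tilde V_N(x)-[M_N^L](x)}_1&=0,\label{m2}\\
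\lim_{H\to\infty}\limsup_{N\to\infty}\sup_x\norm{\tilde V_N(x)-Q_H(\xi^x)}_1&=0.\label{m3}
\end{align}
\end{Lemma}

\begin{proof}
By Jensen's inequality, $\xi_k^2/w_k^2$ is bounded by an average of the identically distributed variables $X(t)^2$. Averages and conditional expectations preserve uniform integrability, so $\{(d_k^2+g_k^2)/\alpha_k\}_{N,k}$ is uniformly integrable. Also $\alpha(\Z)\le L$ and $\max_k\alpha_k\to0$. The bound
\[
\max_kd_k^2\le A\max_k\alpha_k+\sum_kd_k^2\one\{d_k^2>A\alpha_k\}
\]
and its analog for $g$ give $E\max_k(d_k^2+g_k^2)\to0$. Moreover $E\sum_kg_k^2\le C_L$.

The sequence $r$ is centered and adapted to $(\F_{k-L})_k$. For $j\le k$, \eqref{cov} yields
\[
\norm{r_jE_{j-L}r_k}_1=\norm{E_{j-L}[\xi_jE_{j-L}\xi_k]}_1\le w_jw_k\,\psi(k-j+L-1).
\]
Together with \eqref{max}, this shows
\begin{equation}\label{rem}
\sum_{j,k}|Er_jr_k|\le\rho_N(L)\qquad\text{and}\qquad E\max_k\Big(\sum_{j\le k}r_j\Big)^2\le16\rho_N(L).
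\end{equation}
Now \eqref{m1} follows from \eqref{dec} and \eqref{D}.

Let $z_k=g_{k-1}-g_k$. Block sums of $z^x$ telescope, and at most $H$ windows of length $H$ are cut by the right end of $I_N(x)$. Hence $Q_H(z^x)\le4H^{-1}\sum_kg_k^2+2\max_kg_k^2$. With \eqref{rem} we get
\[
EQ_H((\xi-d)^x)\le2\rho_N(L)+8C_L/H+4E\max_kg_k^2.
\]
Next, $Q_H(d^x)$ is the average of $\sum_Bd(B)^2$ over $H$ partitions of $I_N(x)$ into intervals of length at most $H$. Both for fixed $H$ and for $H=H_N$ we have $\max_B\alpha(B)\to0$. So Lemma \ref{ui}(b) gives $\sup_x\norm{Q_H(d^x)-[M_N^L](x)}_1\to0$ in both cases. By \eqref{quad},
\[
\limsup_{N\to\infty}\sup_x\norm{Q_H(\xi^x)-[M_N^L](x)}_1\le C(\sqrt\varepsilon+\varepsilon),
\]
where $C$ does not depend on $L$ or $H$. Here $\varepsilon=\rho(L)$ if $H=H_N$, and $\varepsilon=\rho(L)+C_L/H$ if $H$ is fixed. The first case is \eqref{m2}. The two cases together give \eqref{m3}, on letting $H\to\infty$ and then $L\to\infty$.
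\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{freeze}, we may work with $\tilde S_N$ and $\tilde V_N$. For $x\in[0,1]$ and $J\in\N$, let $B_1=I_N(x/J)$ and $B_i=I_N(ix/J)\setminus I_N((i-1)x/J)$ for $2\le i\le J$. By \eqref{neg}, $\max_i\alpha(B_i)\le2L/J$ for large $N$.

\emph{Tightness.} Take $x=1$. For $\varepsilon>0$ and large $N$,
\[
\sum_{i=1}^JP\big(\alpha(B_i)R_{B_i}>\varepsilon^2\big)\le\frac L{\varepsilon^2}\max_iE\big[R_{B_i}\one\{R_{B_i}>\varepsilon^2J/(2L)\}\big].
\]
By Lemma \ref{ui}(a), the right-hand side tends to zero as $J\to\infty$, uniformly in $N$. This controls the modulus of continuity of $M_N^L$. By \eqref{m1} and $\tilde S_N(0)=0$, the sequence $\tilde S_N$ is tight.

\emph{(b) implies (a).} By Lemma \ref{mart} we can choose $L_N\to\infty$ so slowly that, for $L=L_N$, the norms in \eqref{m1} and \eqref{m2} and $E\max_kd_k^2$ tend to zero. We can also arrange that $k_N=\min\{k:w_k>0\}-L_N\to\infty$. Note that $d_k=0$ for $k\le k_N$.

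Let $0=x_0<\dots<x_q=1$ and $\lambda_1,\dots,\lambda_q\in\R$. Multiply $d_k$ by $\lambda_i$, where $i\ge1$ is the first index with $k\in I_N(x_i)$. The sum of squares of these martingale differences tends in probability to $\sum_i\lambda_i^2(V(x_i)-V(x_{i-1}))$. Every subsequence has a further subsequence along which $k_N$ increases, and along it the filtrations $\mathcal G_{N,i}=\F_{k_N+i}$ are nested. So \cite[Theorem 3.2]{HH80} gives
\[
\sum_i\lambda_i\big(\tilde S_N(x_i)-\tilde S_N(x_{i-1})\big)\st\sum_i\lambda_i\big(W(V(x_i))-W(V(x_{i-1}))\big).
\]
The Cram\'er--Wold device and tightness, applied under each $P(\cdot\,|\Gamma)$, prove (a). The case $q=1$ uses only the convergence of $\tilde V_N(1)$ and proves the last assertion of the theorem.

\emph{(a) implies (b).} Fix $x$ and put $q_J(z)=\sum_{i=1}^Jz(B_i)^2$. By \eqref{dec} and \eqref{rem},
\[
Eq_J(\xi-d)\le2\rho_N(L)+8J\,E\max_kg_k^2.
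\]
Therefore \eqref{quad} and Lemma \ref{ui}(b) give
\[
\limsup_{N\to\infty}\norm{q_J(\xi)-[M_N^L](x)}_1\le C\big(\rho(L)^{1/2}+\rho(L)\big)+\varphi_L(2L/J).
\]
Combining this with \eqref{m2} shows that $\lim_J\limsup_N\norm{q_J(\xi)-\tilde V_N(x)}_1=0$. By stable convergence, $q_J(\xi)-V(x)$ converges in distribution to
\[
\sum_{i=1}^J\big(W(V(ix/J))-W(V((i-1)x/J))\big)^2-V(x).
\]
Given $\F$, this variable has mean zero and variance $2\sum_i(V(ix/J)-V((i-1)x/J))^2$. Since $V$ is continuous and monotone, it tends to zero in probability as $J\to\infty$. Hence $\tilde V_N(x)\to V(x)$ in probability.
\end{proof}

\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{tail}, $M_N^L(x)^2$ and $[M_N^L](x)$ have the same conditional expectation given $\K$. So \eqref{m1} and \eqref{m2} imply
\begin{equation}\label{condvar}
\norm{E[\tilde V_N(x)-\tilde S_N(x)^2|\K]}_1\to0.
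\end{equation}
Consider the following properties of a sequence $(R_N)$ in $L^1$.
\begin{enumerate}[label={(P\arabic*)}]
\item $\norm{R_N-ER_N}_1\to0$.
\item $\norm{R_N-E[R_N|\K]}_1\to0$, and $(R_N)$ is relatively compact.
\end{enumerate}
We show that $\tilde V_N(x)$ has (P1) in the first and third case of (a), and (P2) for dense schemes. By \eqref{condvar} and Lemma \ref{freeze}, this gives all claims on $\hat V_N$, because $E[\tilde S_N(x)^2|\K]$ is constant under (E2). The claims on $S_N(1)$ then follow from Theorem \ref{thm1}, applied along subsequences on which $\hat V_N(1)$ converges.

Both properties are preserved by finite sums and by approximation in the seminorm $\limsup_N\norm\cdot_1$. By \eqref{m3}, it is enough to treat $Q_H(\xi^x)$ for fixed $H$. We can write
\[
Q_H(\xi^x)=\sum_ap_aU_a(f_a^2),\qquad p_a=\frac1H\Big(\sum_{k=a+1}^{a+H}w_k\Big)^2\le\sum_{k=a+1}^{a+H}w_k^2,
\]
where $f_a$ lies in the closed absolutely convex hull of $\{X(s):0\le s\le H\}$. This hull is compact in $L^2$. Also $\sum_ap_a\le H$ and $\max_ap_a\to0$. Replace each $f_a$ by a nearest point in a finite net of the hull, and group the terms by these points. It then suffices to treat
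\[
R_N=\sum_ap_a'U_a(f^2),\qquad0\le p_a'\le p_a,
\]
where $f$ is a fixed finite linear combination of values of $X$. Put $q=f^2\wedge A$ and $\varepsilon_A=E(f^2-q)$. Replacing $f^2$ by $q$ changes $R_N$ by at most $H\varepsilon_A$ in $L^1$, and $\varepsilon_A\to0$ as $A\to\infty$.

(a) Under (E1), $U_tf^2\to Ef^2$ weakly in $L^1$. Since $0\le q\le f^2$,
\[
\limsup_{t\to\infty}\operatorname{Cov}(q,U_tq)\le\lim_{t\to\infty}E[q\,U_tf^2]-(Eq)^2\le\varepsilon_AEf^2.
\]
The weights $p_a'$ are non-negative, and the pairs $a,a'$ within any fixed distance have total weight tending to zero. Hence $\limsup_N\operatorname{Var}(\sum_ap_a'U_aq)\le H^2\varepsilon_AEf^2$. Letting $A\to\infty$ gives (P1).

For a separated scheme and large $N$, we have $Q_H(\xi^x)=\sum_{k\in I_N(x)}w_k^2X(t_k)^2$ with $t_k\in(k-1,k]$. The same computation applies with $f=X(0)$. It needs (E1) only for $h=0$, which follows from $\theta$-weak dependence.

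(b) By the definition of a dense scheme and one more approximation, we may assume $p_a'\le C/(Nb_N)$. Write $q=q_1+q_2$ with $q_1=E[q|\K]$. The sum $\sum_ap_a'U_aq_1$ is $\K$-measurable. It stays in $H$ times the closed absolutely convex hull of the orbit of $q_1$, which is compact. The spectral measure of $q_2$ has no atoms, and neither has its image modulo $2\pi$. By Wiener's lemma, for large $N$,
\[
\Big\lVert\sum_ap_a'U_aq_2\Big\rVert_2^2\le\frac C{Nb_N}\sum_{|a|\le3Nb_N}|E[q_2U_aq_2]|\to0.
\]
This proves (P2).

(c) Suppose that (E1) fails. By polarization, there is $h\ge0$ such that, for $f=X(0)+X(h)$, the variables $U_tf^2$ do not converge weakly to $Ef^2$. They are uniformly integrable. So there are $t_j\ge j$ with $t_{j+1}-t_j\to\infty$ along which they converge weakly to some $\eta\ne Ef^2$. As $E\eta=Ef^2$, the limit is not constant. By Koml\'os' theorem \cite{K67}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost surely. Using uniform integrability again, we may assume that $n^{-1}\sum_{n<j\le2n}U_{t_j}f^2\to\eta$ in $L^1$.

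Let $\nu_n$ put mass $(4n)^{-1/2}$ on each of $t_j$ and $t_j+h$, $n<j\le2n$, counted twice if $h=0$. For fixed $H$ and large $n$, different pairs do not interact in $Q_H$, so
\[
\Big\lVert Q_H(\xi)-\frac1{4n}\sum_{n<j\le2n}U_{t_j}f^2\Big\rVert_1\le\frac{(h+1)c(0)}H.
\]
By \eqref{m3}, $\tilde V_n(1)\to\eta/4$. Section \ref{sec3-3} now gives $\int X\,d\nu_n\st\frac12\sqrt\eta\,Z$. The limit has characteristic function $s\mapsto Ee^{-s^2\eta/8}$. By uniqueness of Laplace transforms, it is neither normal nor degenerate.

Take $b_N=N^{-1/2}$, let $n=n(N)$ be the largest integer with $t_{2n}+h\le N^{1/2}$, and let $\mu_N$ be the image of $\nu_n$ under $t\mapsto u+t/N$. For large $N$, Assumption \ref{O} holds and $n_N=n\le N^{1/2}$, which gives (B1). By stationarity and Lemma \ref{freeze}, $S_N(1)$ has the limit law just found.

Now suppose that (E2) fails. Then there are $f=X(0)+X(h)$ and a bounded eigenfunction $\chi$, of frequency $\omega$, such that $E\chi=0$ and $E[f^2\bar\chi]\ne0$. Use the same scheme with $t_j=jT$, where $T$ is large and $\omega T\in2\pi\Z$. It is dense, because $n\asymp Nb_N$. The numbers $E[\bar\chi\,U_{Nu+jT}f^2]$ do not depend on $j$. By \eqref{tail},
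\[
|E[\tilde S_N(1)^2\bar\chi]|\ge\tfrac14|E[f^2\bar\chi]|-2\norm\chi_\infty\sum_{k\ge1}\psi(kT-h),
\]
and the right-hand side is positive for large $T$. By (b), every subsequence has a further subsequence along which $\hat V_N(1)\to\eta$ in $L^1$, with $E[\eta\bar\chi]\ne0$. So $\eta$ is not constant, and Theorem \ref{thm1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Consider $T_N$ in case (b) and $\sqrt{\Delta_N}\,T_N$ in cases (a) and (c). With $n=\min(\ell_N,Nb_N)$, there are $O(n)$ non-empty cells, each of weight $O(n^{-1/2})$. So Assumption \ref{O} holds up to a constant factor, which we suppress.

In case (b) the scheme is separated. Summability of $\psi$ implies the weaker condition stated there, which in turn implies $\psi(h)\to0$. For $L\ge2$,
\[
\rho_N(L)\le C\psi(L-1)+C\sum_{1\le k\le2\ell_N}\psi(k\Delta_N),
\]
so \eqref{D} holds. From $|c(h)|\le\psi(|h|)$ we get $\sigma_N^2(1)\to\norm K_2^2c(0)$. Now apply Theorems \ref{thm2}(a) and \ref{thm1}.

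In cases (a) and (c) the scheme is dense. By Theorem \ref{thm2}(b), it suffices to identify the $L^1$-limit points $\eta$ of $E[\tilde S_N(1)^2|\K]$. Let $\chi$ be a bounded eigenfunction of frequency $\omega$, and put $c_\chi(h)=E[X(0)X(h)\bar\chi]$. This function is continuous, and $|c_\chi(h)|\le\norm\chi_\infty\psi(|h|)$ by \eqref{tail}. We have
\[
E[\tilde S_N(1)^2\bar\chi]=e^{i\omega Nu}\Delta_N\sum_kc_\chi(k\Delta_N)\bigg[\frac1{\ell_N}\sum_jK\Big(\frac j{\ell_N}\Big)K\Big(\frac{j+k}{\ell_N}\Big)e^{i\omega j\Delta_N}\bigg].
\]
The terms with $|k|\Delta_N>A$ contribute an amount that tends to zero as $A\to\infty$, uniformly in $N$. For the other terms, $|k|/\ell_N\le A/(Nb_N)\to0$. Approximate $K$ by step functions and sum the geometric series, using $\ell_N\Delta_N\to\infty$. Uniformly in these $k$, the bracket tends to $\norm K_2^2\one\{\omega\delta\in2\pi\Z\}$ in case (a) and to $\norm K_2^2\one\{\omega=0\}$ in case (c).

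In case (c), eigenfunctions with $\omega=0$ are constant and the others have mean zero. Hence $\eta=\norm K_2^2\int c$. In case (a), pass to a subsequence along which $Nu\to s$ modulo $\delta$. Then
\[
E[\eta\bar\chi]=\delta\norm K_2^2\,\one\{\omega\delta\in2\pi\Z\}\,e^{i\omega s}\sum_kc_\chi(k\delta)=\delta\norm K_2^2\,E[\bar\chi\,U_s\eta_\delta]
\]
for all $\chi$, so $\eta=\delta\norm K_2^2U_s\eta_\delta$. Its law does not depend on $s$, and Theorem \ref{thm1} gives the asserted convergence. Under (E2), $\eta_\delta$ is constant because $\mathcal I_\delta\subset\K$. If $X$ is ergodic, $\mathcal I_\delta$ is trivial unless $\omega\delta\in2\pi\Z$ for some frequency $\omega\ne0$ of an eigenfunction. By separability there are only countably many such frequencies.
\end{proof}

\section{Sharpness of the assumptions}\label{sec4}

\subsection{Ergodicity and the mixed normal limit}

\begin{Proposition}\label{ex}
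There are stationary processes $X$ with standard normal marginals and $\theta(h)\le\sqrt2e^{-h}$ of each of the following kinds. Here $Y_N(t)=X(Nt)$ and $\tilde Y_v=X$.
\begin{enumerate}
\item $X$ is ergodic, but for a prescribed $\delta=N\delta_N$ and any $K$ with $\norm K_2>0$, the limit law of $T_N$ is not normal.
\item $X$ satisfies (E2) but not (E1).
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $G_1,G_2$ be centered stationary Gaussian Ornstein--Uhlenbeck processes with covariances $e^{-|h|}$ and $e^{-2|h|}$. Let $\Phi$ be stationary modulo $2\pi$, and let the three processes be independent. Put
\[
X(t)=\cos\Phi(t)\,G_1(t)+\sin\Phi(t)\,G_2(t).
\]
Restart $G_1,G_2$ at time $a$ from new independent standard normal values, keeping the later noise. This changes $X(t)$, $t\ge a$, by at most $\sqrt2e^{-(t-a)}$ in $L^2$. The new variable is standard normal given $\Phi$ and the past of $G_1,G_2$ up to time $a$. This proves the bound on $\theta$.

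(a) Take $\Phi(t)=\Phi(0)+2\pi t/\delta$, with $\Phi(0)$ uniform on $[0,2\pi]$. Then $X$ is ergodic, being a factor of the product of an ergodic flow and a mixing flow. On the sampling grid, $\Phi$ is constant modulo $2\pi$, and $T_N$ is Gaussian given $\Phi$. Since $\sum_ke^{-|k|\delta}=\coth(\delta/2)$, the limit law is that of
\[
\norm K_2\big(\cos^2\Phi(0)\coth(\delta/2)+\sin^2\Phi(0)\coth\delta\big)^{1/2}Z.
\]

(b) Let $\Phi$ be centered Gaussian with covariance $\prod_{k\ge1}\cos(2\pi h/k!)$. Its spectral measure is the law of $\sum_k\pm2\pi/k!$ with independent fair signs, which has no atoms. Hence $\Phi$ and $X$ are weakly mixing. The covariance tends to one along $h=j!$, so $\Phi(j!+s)\to\Phi(s)$ in $L^2$. Therefore
\[
E[X(j!)X(j!+h)|\Phi]\to e^{-h}\cos\Phi(0)\cos\Phi(h)+e^{-2h}\sin\Phi(0)\sin\Phi(h)
\]
in $L^1$. The limit is not constant for $h>0$, so (E1) fails.
\end{proof}

\begin{Remark}
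With the rectangular kernel and $b_N=N^{-1/2}$, the process in (a) satisfies all hypotheses of \cite[Theorem 3.7(a)]{SS} but not its conclusion. The proof there relies on \cite[Lemma 3.4]{SS}, which needs ergodicity of the sequence $(X(k\delta))_{k\in\Z}$. This does not follow from ergodicity in continuous time. The L\'evy-driven examples of \cite{SS} are mixing, so they are not affected by this point.
\end{Remark}

\subsection{The exact range of bandwidths}

The next theorem shows that \eqref{beta} cannot be relaxed, even if all approximations have the same Gaussian law and there is no bias.

\begin{Theorem}\label{sharp}
Let $\beta\ge1$, $K=\frac12\one_{[-1,1]}$, $b_N\to0$, $\ell_N\to\infty$ and $\inf_N\Delta_N>0$. Suppose that $\limsup_N\ell_Nb_N^{2\beta}>0$. Then there is a sequence $Y_N$ with a $\beta$-smooth, jointly stationary approximation such that every $\tilde Y_v$ is a centered Gaussian process with covariance $e^{-|h|}$, while $T_N$ converges along a subsequence to a non-normal law.
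\end{Theorem}

\begin{proof}
Choose $N_j\to\infty$ with $\inf_j\ell_{N_j}b_{N_j}^{2\beta}>0$ and $b_{N_{j+1}}<\delta_{N_j}<b_{N_j}/2$. Let $\phi\ne0$ be a smooth real function with compact support in $(1/2,1)$. Then $\kappa=|\frac12\int_{-1}^1e^{i\phi}|^2<1$. The functions $\phi_j(v)=\phi((v-u)/b_{N_j})$ have disjoint supports.

Let $F$ be the spectral measure of $e^{-|h|}$. For $\varepsilon\in(0,1)$, to be fixed below, put
\[
D_j=\{\lambda\in\R:\operatorname{dist}(\lambda\Delta_{N_j},2\pi\Z)\le\varepsilon/\ell_{N_j}\}.
\]
The image of $F$ under $\lambda\mapsto\lambda\Delta_N$ modulo $2\pi$ has as its density the Poisson kernel with parameter $e^{-\Delta_N}$. This density is bounded above and away from zero, uniformly in $N$. Hence $F(D_j)\asymp\varepsilon/\ell_{N_j}$.

Let $G,G'$ be independent centered Gaussian processes with spectral measure $F$, and let $G_j,G_j'$ be their spectral components on the symmetric set $D_j$. With an independent variable $\zeta$ uniform on $\{0,1\}$, define
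\[
\tilde Y_v=G+\zeta\sum_j\big((\cos\phi_j(v)-1)\,G_j+\sin\phi_j(v)\,G_j'\big),\qquad Y_N(t)=\tilde Y_t(Nt).
\]
For each $v$ at most one term of the sum is non-zero. The processes $G-G_j$, $G_j$ and $G_j'$ are independent, and the last two have the same Gaussian law. So $\tilde Y_v$ has the law of $G$. In $L^2$, the $k$th derivative in $v$ of the $j$th term is
\[
O\big(F(D_j)^{1/2}b_{N_j}^{-k}\big)=O\big(b_{N_j}^{\beta-k}\big),\qquad k\ge0.
\]
Since the supports are disjoint, the family is Lipschitz and $\beta$-smooth. In particular, \eqref{LS} holds.

For $N=N_j$, only $\phi_j$ can be non-zero at an observation time. Given $\zeta$, the variable $T_N$ is centered Gaussian, with variance $s_{j,\zeta}^2$ say, and $s_{j,0}^2$ is bounded. Put $\Lambda_g(\lambda)=(2\ell_N)^{-1}\sum_{|k|\le\ell_N}g(k/\ell_N)e^{i\lambda k\Delta_N}$. The spectral representation gives
\[
s_{j,1}^2-s_{j,0}^2=\ell_N\int_{D_j}\big(|\Lambda_{\cos\phi}|^2+|\Lambda_{\sin\phi}|^2-|\Lambda_1|^2\big)\,dF.
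\]
On $D_j$ we have $|e^{i\lambda k\Delta_N}-1|\le\varepsilon$ for $|k|\le\ell_N$. So the integrand equals $\kappa-1+O(\varepsilon)+o(1)$, uniformly on $D_j$. For small $\varepsilon$ it follows that $\limsup_j(s_{j,1}^2-s_{j,0}^2)<0$. Along a subsequence, $T_N$ therefore converges to an equal mixture of two centered normal laws with different variances, and such a mixture is not normal.
\end{proof}

\section{Time-varying L\'evy-driven state space models}\label{sec5}

Let $\mathcal L$ be a two-sided L\'evy process. Suppose that $Y_N$ has the locally stationary approximation
\begin{equation}\label{levy}
\tilde Y_v(t)=\int_{-\infty}^tg(v,t-s)\,\mathcal L(ds),\qquad\text{where }|g(v,s)|\le Ce^{-\lambda s}\text{ for some }\lambda>0.
\end{equation}
The Ornstein--Uhlenbeck and state space models of \cite[Proposition 5.3 and Corollary 5.13]{SS} are of this form, with $g(v,s)=B(v)'e^{A(v)s}C(v)$. It is shown there that they satisfy \eqref{LS} for $p\in\{2,4\}$ whenever $E|\mathcal L(1)|^p<\infty$.

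\begin{Theorem}
Assume \eqref{levy}, and let $\mu_N$ be any scheme satisfying Assumption \ref{O}. The conclusions of Theorems \ref{thm1} and \ref{thm2}(a) hold
\begin{enumerate}
\item for $Y_N(t)$, if $E\mathcal L(1)^2<\infty$ and \eqref{LS} holds for $p=2$;
\item for $Y_N(t)Y_N(t+h/N)$ with $h\ge0$, centered at $E[\tilde Y_t(0)\tilde Y_t(h)]$, if $E\mathcal L(1)^4<\infty$ and \eqref{LS} holds for $p=4$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In (b), H\"older's inequality shows that $\tilde Y_v(t)\tilde Y_v(t+h)$ is a locally stationary approximation for $p=2$. In (a) put $h=0$. Let $X_v$ be the centered approximation in the respective case, and let $\F_a$ be generated by the increments of $\mathcal L$ up to time $a+h$.

Restricting the integral in \eqref{levy} to $s>a+h$ changes it by at most $Ce^{-\lambda(t-a)}$ in $L^p$. This follows because the $k$th cumulant of $\int f\,d\mathcal L$ is $\int f^k$ times the $k$th cumulant of $\mathcal L(1)$, for $k\le p$. Hence, uniformly in $v$, the variable $X_v(t)$ is within $Ce^{-\lambda(t-a)}$ in $L^2$ of a function of the increments after time $a+h$. Such functions are independent of $\F_a$. So $\psi$ and $\psi^*$ decay exponentially, which gives \eqref{D} and (B3). The same approximation gives (E1) for $\Gamma\in\bigcup_a\F_a$, and hence for all $\Gamma$.
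\end{proof}

The central limit statements of \cite[Theorems 5.4 and 5.14]{SS} require moments of order $2+\varepsilon$ and $4+\varepsilon$, the rectangular kernel, an equidistant grid and (B1). Here moments of order $2$ and $4$ suffice, and the other three restrictions are removed.

\end{document}
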